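# Grids for Generalized Semi-Infinite Programs: Existence and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We discretize generalized semi-infinite programs (GSIP) by replacing the index set $Y(x)\subset\mathbb R^r$ with at most $N$ of its points. The error is measured uniformly over $x$ in a box and over constraints with bounded first and second derivatives. For polynomial or analytic data with nonempty index sets, arbitrarily accurate grids that always give closed feasible sets exist if and only if $Y$ is lower semicontinuous. The rate $N^{-2/r}$ is then attained, although continuous grids need not exist. For $C^2$-data satisfying the Mangasarian–Fromovitz condition, this rate is attained by $N$ smooth grid functions with bounded $\frac12$-Hölder constants. With bounded Lipschitz constants we obtain $N^{-1/\kappa}$, where $\kappa$ is given by the ranks of the active gradients, and we prove that this is optimal for generic data. For such data, $\kappa=r/2$ holds exactly when any $r$ or fewer active gradients can be split into two linearly independent families. For $r\ge3$ and sufficiently many decision variables, $\kappa=r-1$ on an open set of problems.

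**Keywords:** Generalized semi-infinite programming, discretization, rate of convergence, selections

**Mathematics Subject Classification:** 90C34, 90C31, 54C65

## 1 Introduction

Let $K\subset\mathbb R^n$ and $C_0\subset\mathbb R^r$ be compact boxes with nonempty interior. We consider

$$\text{GSIP:}\quad \min f(x)\quad\text{s.t.}\quad x\in M=\{x\in K\mid g(x,y)\ge0,\ y\in Y(x)\},$$
$$Y(x)=\{y\in C_0\mid v_l(x,y)\ge0,\ l\in L\}.$$

The set $L$ is finite, the data are $C^2$, and $Y(x)\ne\emptyset$ for $x\in K$. We write $\Gamma$ for the graph of $Y$ over $K$, $L_0(x,y)$ for the set of active indices, and $v_I=(v_l)_{l\in I}$.

A *grid* assigns to each $x\in K$ a nonempty finite set $Y_d(x)\subset Y(x)$. Replacing $Y$ by $Y_d$ gives a problem GSIP$_d$ with feasible set $M_d\supset M$. Still [15, Section 4] pointed out two obstacles. The set $M_d$ may fail to be closed even when $M$ is closed, and the number of constraints may depend on $x$. Both disappear for a *moving grid*
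$$Y_d(x)=\{y_1(x),\dots,y_N(x)\}$$
with continuous maps $y_i$. If these maps are smooth, GSIP$_d$ is an ordinary nonlinear program. We ask when such grids exist and how many points they need.

Let $\mathcal G$ be the set of $C^2$-functions on $C_0$ whose gradient and Hessian have norm at most 1. Define

$$\operatorname{err}(Y_d)=\sup_{x\in K}\ \sup_{G\in\mathcal G}\Big(\min_{Y_d(x)}G-\min_{Y(x)}G\Big).$$

For given $g$, points of $M_d$ violate the constraints of GSIP by $O(\operatorname{err}(Y_d))$. The optimal values differ by the same order whenever $\operatorname{dist}(x,M)$ is bounded by a multiple of the violation at $x$.

Let $N_{\alpha,H}(\varepsilon)$ be the least size of a moving grid with error at most $\varepsilon$ and
$$|y_i(x)-y_i(x')|\le H|x-x'|^\alpha .$$
It will be estimated under the Mangasarian–Fromovitz Constraint Qualification.

**A$_{\rm MFCQ}$:** *For $x\in K$ we have $Y(x)\subset\operatorname{int}C_0$. For each $(x,y)\in\Gamma$ there is a vector $\xi$ with $D_yv_l(x,y)\xi>0$ for all $l\in L_0(x,y)$.*

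To each triple $(x,y,I)$ with $(x,y)\in\Gamma$ and $I\subset L_0(x,y)$ we attach the numbers
$$\rho=\operatorname{rank}D_yv_I(x,y),\qquad m=\min\{|I|-\rho,\ r-\rho,\ n\}.$$
For $\frac12\le\alpha\le1$ we put

$$\kappa_\alpha=\max_{(x,y,I)}\Big[\frac{r-\rho}{2}+\Big(\alpha-\frac12\Big)m\Big],\qquad \kappa=\kappa_1. \tag{1}$$

The empty set $I$ contributes $r/2$. Under A$_{\rm MFCQ}$ all other triples have $\rho\ge1$, so

$$\frac r2=\kappa_{1/2}\le\kappa_\alpha\le\max\Big\{\frac r2,\ \frac{r-1}2+\Big(\alpha-\frac12\Big)\min\{n,r-1\}\Big\}. \tag{2}$$

Our results are as follows.

- For o-minimal data, such as polynomial or analytic data, lower semicontinuity of $Y$ is necessary and sufficient for arbitrarily accurate grids with $M_d$ closed for all $g$. In that case $O(\varepsilon^{-r/2})$ points suffice (Theorem 2).
- Under A$_{\rm MFCQ}$, $N_{\alpha,H}(\varepsilon)=O(\varepsilon^{-\kappa_\alpha})$ for sufficiently large fixed $H$, with smooth maps $y_i$ (Theorem 3).
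- For generic data satisfying A$_{\rm MFCQ}$, $N_{1,H}(\varepsilon)$ has exact order $\varepsilon^{-\kappa}$ for each sufficiently large fixed $H$ (Theorem 5).

The closest earlier work is due to Still. In [15, Theorem 3], GSIP is transformed into a standard semi-infinite problem (SIP). The transformation is smooth under linear independence (LICQ) and Lipschitz under MFCQ; see also [7]. Discretization methods for GSIP are studied in [16]. The paper [17] gives rates in terms of the mesh size and shows the importance of boundary grid points for second-order accuracy. Lemma 3 below is a form of that observation. In [14] an explicit transformation is combined with discretization. The methods in [8, 10, 11] use other relaxations. To our knowledge, neither the exponent (1) nor the finite selection theorem behind Theorem 2 has appeared before.

Section 2 contains examples. Section 3 treats closedness, Section 4 constructs moving grids, and Section 5 proves optimality. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $\varepsilon$ and of the points considered. The number $\varepsilon>0$ is always sufficiently small.

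## 2 Examples

The first example adapts a classical continuous map without continuous selections (cf. [1, Chapter 1]).

**Example 1** *(No continuous grid)* Let $K=[-\frac12,\frac12]^2$ and
$$Y(x)=\{y\in\mathbb R^2\mid |y|^2=1,\ (x_1y_2-x_2y_1)^2\ge|x|^4\}.$$
The set $Y(0)$ is the unit circle. For $x\ne0$, two arcs of half-width $\arcsin|x|$ around $\pm x/|x|$ are removed. Thus $Y$ is continuous in the Hausdorff metric.

Suppose that a grid $Y_d$ is also continuous. Fix $0<t\le\frac12$ and write $x=te^{i\theta}$. Let $\varphi(\theta)$ be the least $\varphi\in(0,2\pi)$ with $e^{i(\theta+\varphi)}\in Y_d(x)$. Since $Y(x)$ avoids an arc around $e^{i\theta}$, the function $\varphi$ is continuous and $2\pi$-periodic. Hence $e^{i(\theta+\varphi(\theta))}$ runs through the whole circle. As $t\to0$, this contradicts the convergence of $Y_d(x)$ to the finite set $Y_d(0)$.

The other examples belong to one family. Let $K=[-1,1]^n$, $y=(u,y_r)$ and $1\le p\le r-1$. Given functions with $|h_j|<2r$ on $K\times[-1,1]^{r-1}$, put

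$$Y(x)=\{(u,y_r)\mid u\in[-1,1]^{r-1},\ \max\{0,h_1(x,u),\dots,h_p(x,u)\}\le y_r\le2r\}. \tag{3}$$

We use the labels $v_0=y_r$ and $v_j=y_r-h_j$, and take $C_0=[-2,2]^{r-1}\times[-1,2r+1]$. Then A$_{\rm MFCQ}$ holds with $\xi=(-u,s)$, where $s$ is large if $y_r<2r$ and $s=-1$ otherwise.

**Example 2** *(A fast vertex)* Take $n=r\ge2$, $p=r-1$ and $h_j=x_j-x_ru_j$. The sets $Y(x)$ are polytopes, similar to those in Robinson's example of non-Lipschitz solutions [13]. Let $g=v_0+\dots+v_{r-1}$. For $x=(x',a)$ with $0<a\le1$ and $x'\in[-a,a]^{r-1}$, the minimum of $g(x,\cdot)$ on $Y(x)$ is zero. It is attained at $(x'/a,0)$.

Consider a moving grid with Hölder exponent $\alpha$ and constant $H\ge1$ which reproduces these minima within $\varepsilon$. Choose $a=\varepsilon^{1-\alpha}/(2H)$. Each $x'$ has an index $i$ with $g(x,y_i(x))\le\varepsilon$. The $u$-part of $y_i(x)$ then satisfies $|x'-au|\le\sqrt r\,\varepsilon$. If two points at distance $t$ have the same index, then
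$$t\le\tfrac12\varepsilon^{1-\alpha}t^\alpha+2\sqrt r\,\varepsilon ,$$
which gives $t\le4\sqrt r\,\varepsilon$. Comparing volumes, we obtain

$$N\ge c_H\,\varepsilon^{-\alpha(r-1)},\qquad c_H>0. \tag{4}$$

Only one function $g$ was used, so (4) also holds for grids adapted to $g$.

## 3 Discretizations with closed feasible sets

We first ignore the dependence on $x$. The following estimate uses the nearest point construction of Dudley and Bronshtein–Ivanov [2, 5].

**Lemma 1** *Let $Y\subset C_0$ be nonempty and compact. Let $z_1,\dots,z_N$ be an $\eta$-net of the $\frac12$-neighborhood of $C_0$, and let $y_i$ be a point of $Y$ nearest to $z_i$. Then $\min_iG(y_i)\le\min_YG+2\eta^2$ for all $G\in\mathcal G$.*

**Proof.** Let $y\in Y$, put $z=y-\frac12\nabla G(y)$, and choose $i$ with $|z_i-z|\le\eta$. Set $\Delta=y_i-y$. The inequality $|y_i-z_i|\le|y-z_i|$ gives
$$|\Delta|^2+DG(y)\Delta\le2(z_i-z)^T\Delta\le2\eta|\Delta| .$$
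Therefore $G(y_i)-G(y)\le2\eta|\Delta|-\frac12|\Delta|^2\le2\eta^2$. □

A set-valued map $F$, possibly with empty values, is *lower semicontinuous* (lsc) if $y\in F(x)$ and $x_j\to x$ imply $\operatorname{dist}(y,F(x_j))\to0$. Unions of lsc maps are lsc. The grids of Lemma 1 are in general not lsc. We repair them under the following assumption.

**A$_{\rm def}$:** *The restrictions of the $v_l$ to $K\times C_0$ are definable in an o-minimal expansion of the real field.*

Polynomials and functions analytic near $K\times C_0$ satisfy A$_{\rm def}$. We use three facts from [4, Chapters 3, 4, 6].

- A definable map with nonempty values has a definable selection.
- For nonempty definable $E$ we have $\dim(\operatorname{cl}E\setminus E)<\dim E$, and hence $\dim\operatorname{cl}E=\dim E$.
- The domain of a definable function splits into finitely many cells on which the function is continuous.

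By the last two facts, the discontinuities of a definable function on $E\ne\emptyset$ form a set of dimension less than $\dim E$. We put $\dim\emptyset=-\infty$.

**Theorem 1** *Suppose that A$_{\rm def}$ holds and $Y$ is lsc. For every definable selection $s$ of $Y$ there is a definable lsc grid $F$ with $s(x)\in F(x)$ and $|F(x)|\le2^{n+1}-1$ for all $x\in K$.*

**Proof.** We prove the following claim by descending induction on $k=n+1,\dots,0$. For every definable selection $s$ there is a definable lsc map $F\subset Y$ such that
$$|F(x)|\le2^{n+1-k}-1,\qquad \dim\{x\mid s(x)\notin F(x)\}<k .$$
For $k=n+1$ take the empty map. The case $k=0$ is the theorem.

Assume the claim for $k+1$ and apply it to $s$. We obtain a map $F$ and an exceptional set $E$ with $\dim E\le k$. We may assume $E\ne\emptyset$. Let $S$ be the closure of the graph of $s|_E$. Choose a definable selection $s'$ such that $s'(x)$ minimizes $\operatorname{dist}((x,y),S)$ over $y\in Y(x)$. Applying the claim for $k+1$ to $s'$ gives a map $F'$ and an exceptional set $E'$ with $\dim E'\le k$.

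Let $T$ be the closure of the union of $E\cap\operatorname{cl}(E'\setminus E)$ and the discontinuity set of $s|_E$. The first of these sets lies in $\operatorname{cl}(E'\setminus E)\setminus(E'\setminus E)$. Hence $\dim T<k$. Define
$$F''(x)=\begin{cases}F(x)\cup F'(x)\cup\{s(x)\},&x\in E\setminus T,\\ F(x)\cup F'(x),&\text{otherwise.}\end{cases}$$
This map satisfies the required cardinality bound, and it contains $s$ outside $T$.

It remains to check lower semicontinuity at $s(x)$ for $x\in E\setminus T$. Let $x_j\to x$. For large $j$, the point $x_j$ lies neither in $T$ nor in $E'\setminus E$. Along the indices with $x_j\in E$ we have $s(x_j)\in F''(x_j)$ and $s(x_j)\to s(x)$. Along the other indices we have $s'(x_j)\in F''(x_j)$, and
$$\operatorname{dist}((x_j,s'(x_j)),S)\le|x_j-x|+\operatorname{dist}(s(x),Y(x_j))\to0 .$$
Since $s|_E$ is continuous at $x$, the only point of $S$ over $x$ is $(x,s(x))$. By compactness, $s'(x_j)\to s(x)$. □

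**Theorem 2** *Under A$_{\rm def}$ the following are equivalent.*

**a.** *$Y$ is lsc.*

**b.** *For every $\varepsilon>0$ there is a grid with error at most $\varepsilon$ such that $M_d$ is closed for every continuous $g$.*

**c.** *For $0<\varepsilon\le1$, the grids in b can be chosen with at most $C\varepsilon^{-r/2}$ points, where $C$ depends only on $n$ and $C_0$.*

**Proof.** Suppose that a holds. Choose the nearest points in Lemma 1 definably in $x$, with $2\eta^2=\varepsilon$. Apply Theorem 1 to each of these $O(\varepsilon^{-r/2})$ selections and take the union. The resulting grid is lsc. If $x_j\in M_d$ and $x_j\to x$, every $y\in Y_d(x)$ is a limit of points of $Y_d(x_j)$. Thus $g(x,y)\ge0$. This proves c, which implies b.

The grids in b are lsc. Otherwise there are $y^0\in Y_d(x)$, $\tau>0$ and $x_j\to x$ with $\operatorname{dist}(y^0,Y_d(x_j))\ge\tau$. Then $M_d$ is not closed for $g=|y-y^0|^2-\tau^2$. Testing the error with multiples of $|y-y^0|^2$ shows that $Y_d(x)$ is $O(\sqrt\varepsilon)$-dense in $Y(x)$. Hence, for $y\in Y(x)$ and $x_j\to x$,
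$$\limsup_j\operatorname{dist}(y,Y(x_j))\lesssim\sqrt\varepsilon .$$
Letting $\varepsilon\to0$ gives a. □

**Remark 1** The density just used forces $N\gtrsim\varepsilon^{-r/2}$ as soon as some $Y(x)$ has interior points. In particular, this lower bound holds under A$_{\rm MFCQ}$. By Example 1, the grid in Theorem 1 cannot in general be made continuous.

For continuous definable selections over one-dimensional domains see [3]. Finite-valued *upper* semicontinuous selections are classical [12], but they do not give closedness of $M_d$.

## 4 Moving grids

Throughout this section A$_{\rm MFCQ}$ holds and $\alpha\in[\frac12,1]$ is fixed. We call a family of maps *admissible* if their $\alpha$-Hölder constants are bounded independently of $\varepsilon$. Put
$$w(x,y)=\max\{0,\ \max_l(-v_l(x,y))\}.$$

**Lemma 2** *There are $\beta,s_0>0$ and a compactly supported $C^\infty$-field $\xi(x,y)$ with the following properties, where $U=\{(x,y)\in K\times\mathbb R^r\mid\operatorname{dist}((x,y),\Gamma)\le\beta\}$.*

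**a.** *On $\Gamma$ we have $D_yv_l\,\xi\ge1$ for active $l$. On $U$ we have $w\le s_0$ and*
$$y+2s\,\xi(x,y)\in Y(x)\qquad\text{for } w(x,y)\le s\le s_0 .$$
*In particular, $R(x,y)=y+2w(x,y)\xi(x,y)$ is Lipschitz on $U$, takes values in $Y(x)$, and equals $y$ on $\Gamma$.*

**b.** *An admissible family of selections of $Y$ on a box $Q\subset K$ extends to an admissible family of selections on $K$.*

**Proof.** a. By compactness, MFCQ and a partition of unity, there are $\xi$ and $\tau>0$ such that, near $\Gamma$, $D_yv_l\,\xi\ge1$ whenever $v_l\le\tau$. For such $l$ and $s\ge w$,
$$v_l(x,y+2s\xi)\ge-s+2s-O(s^2).$$
The other constraints are at least $\tau-O(s)$. Choose first $s_0$ and then $\beta$ small. The points also stay in $C_0$, because $Y(x)\subset\operatorname{int}C_0$ and $\Gamma$ is compact.

b. Let $\pi$ be the projection onto $Q$, and fix an integer $\nu\ge\operatorname{diam}K/\beta$. Given a selection $y(\cdot)$ on $Q$, put
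$$x^j=\pi(x)+\tfrac j\nu(x-\pi(x)),\qquad y^0=y(\pi(x)),\qquad y^j=R(x^j,y^{j-1}).$$
Then $x\mapsto y^\nu$ is the required extension. □

**Lemma 3** *For every grid, $\operatorname{err}(Y_d)$ is bounded above and below by positive constant multiples of*
$$\sigma(Y_d)=\sup_{(x,y)\in\Gamma}\ \min_{y'\in Y_d(x)}\Big(|y'-y|^2+\sum_{l\in L_0(x,y)}v_l(x,y')\Big).$$

**Proof.** The expression in parentheses, as a function of $y'$, has minimum zero on $Y(x)$. A fixed positive multiple of it belongs to $\mathcal G$. Thus $\sigma\lesssim\operatorname{err}$.

Conversely, let $y$ minimize $G\in\mathcal G$ on $Y(x)$. There are multipliers $\gamma_l\ge0$, $l\in L_0(x,y)$, with $DG(y)=\sum\gamma_lD_yv_l(x,y)$. Multiplying by $\xi(x,y)$ shows that they are uniformly bounded. Taylor expansion of the Lagrangian gives
$$G(y')-G(y)=\sum\gamma_lv_l(x,y')+O(|y'-y|^2).$$
Hence $\operatorname{err}\lesssim\sigma$. □

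So a grid must approach each point of $Y(x)$ within $O(\sqrt\varepsilon)$, while keeping the constraints active there of size $O(\varepsilon)$. The next lemma does this for a system of equations without any regularity assumption.

**Lemma 4** *Let $Q\subset\mathbb R^n$ and $P\subset\mathbb R^d$ be compact boxes with nonempty interior, and let $h$ be a $C^2$-map from a neighborhood of $Q\times P$ to $\mathbb R^k$. Put $m=\min\{n,d,k\}$ and fix $a>0$. There is an admissible family of*
$$O\big(\varepsilon^{-d/2-(\alpha-1/2)m}\big)$$
*maps $u_i$ on $Q$, with values within $O(\sqrt\varepsilon)$ of $P$, which has the following property. For each $(x,u)\in Q\times P$ with $|h(x,u)|\le a\varepsilon$ there is an $i$ with*
$$|u_i(x)-u|\lesssim\sqrt\varepsilon,\qquad|h(x,u_i(x))|\lesssim\varepsilon .$$

**Proof.** Put $\eta=\sqrt\varepsilon$ and $\delta=\varepsilon^\alpha\le\eta$. Subdivide $Q$ and $P$ regularly into boxes with sides comparable to $\eta$.

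*One cell.* Fix a cell $Q'\times P'$, and let $u^0$ be the center of $P'$. Let $\ell(x,u)=\ell_0+Bx+Au$ be the linearization of $h$ at the center of the cell. Then $|h-\ell|\lesssim\varepsilon$ for $x\in Q'$ and $|u-u^0|\lesssim\eta$.

For $\mu>0$ and $z\in\mathbb R^d$, the minimizer of
$$u\mapsto|\ell(x,u)|^2+\mu^2|u-z|^2 \tag{5}$$
is
$$u^{\mu,z}(x)=z-(A^TA+\mu^2\,\mathrm{Id})^{-1}A^T\ell(x,z).$$
This map is affine in $x$. Its linear part has rank at most $m$ and norm at most $\|B\|/(2\mu)$.

Let $(x,u)$ lie in the cell, with $|h(x,u)|\le a\varepsilon$. Put $u'=u^{\eta,u^0}(x)$. Comparing the values of (5) at $u'$ and $u$ gives
$$|\ell(x,u')|\lesssim\varepsilon,\qquad|u'-u^0|\lesssim\eta .$$
All these points $u'$ lie in one affine subspace of dimension at most $m$. They therefore have a $\delta$-net $z_1,\dots,z_q$ within $O(\eta)$ of $u^0$, with $q\lesssim(\eta/\delta)^m$. By repeating points, or using $u^0$, we take the same $q$ for all cells.

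Now let $\mu=\varepsilon/\delta$ and choose $j$ with $|u'-z_j|\le\delta$. Put $u''=u^{\mu,z_j}(x)$. Comparing the values of (5) at $u''$ and $u'$ gives
$$|\ell(x,u'')|\lesssim\varepsilon,\qquad|u''-z_j|\le C_1\delta ,$$
with a fixed constant $C_1$.

Define $\tilde u_j$ on $Q'$ by projecting $u^{\mu,z_j}$ onto the ball of radius $C_1\delta$ about $z_j$. This does not change the value $u''$. Hence the maps $\tilde u_j$ have the required approximation property on the cell. For points at distance $t$,
$$|\tilde u_j(x)-\tilde u_j(x')|\lesssim\min\{\varepsilon^{\alpha-1}t,\ \varepsilon^\alpha\}\le t^\alpha .$$

*Joining cells.* Divide the boxes $Q'$ into $2^n$ classes according to the parity of their position. Distinct boxes in one class have distance $\gtrsim\eta$. Fix $P'$, a class and an index $j$. On each box of the class use the corresponding $\tilde u_j$.

All values lie in one ball of radius $O(\eta)$ about $u^0$. So the combined map has a bounded Hölder constant on the union of these boxes. Extend it to $Q$ coordinatewise, using that a real Hölder function extends with the same constant. Then project the values back onto that ball.

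The number of maps obtained is $O(\eta^{-d}(\eta/\delta)^m)$, as claimed. □

**Theorem 3** *Suppose that A$_{\rm MFCQ}$ holds and $\frac12\le\alpha\le1$. There is an $H_0$ such that*
$$N_{\alpha,H}(\varepsilon)\lesssim\varepsilon^{-\kappa_\alpha}\qquad\text{for }H\ge H_0 .$$
*The bound is attained with $C^\infty$-maps $y_i$.*

**Proof.** By Lemma 3 it suffices to achieve $\sigma(Y_d)\lesssim\varepsilon$ and then rescale $\varepsilon$. We work near a point $(\bar x,\bar y)\in\Gamma$, and put $\bar L=L_0(\bar x,\bar y)$.

*Step 1: one set of constraints.* Let $I\subset\bar L$, and let $\rho$ and $m$ belong to the triple $(\bar x,\bar y,I)$. Choose $J\subset I$ with $|J|=\rho$ and $D_yv_J(\bar x,\bar y)$ of full row rank. There is a subvector $u$ of $y$, of length $r-\rho$, such that $(x,u,v_J)$ are local $C^2$-coordinates. The equation $v_J=0$ has a local solution $y=\psi_I(x,u)$, and
$$|y-\psi_I(x,u)|\lesssim|v_J(x,y)| . \tag{6}$$

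Choose a box $Q$, which is a neighborhood of $\bar x$ in $K$, and boxes $P_I$ around the $u$-parts of $\bar y$. Take them so small that $(x,\psi_I(x,u))$ is within $\beta/2$ of $(\bar x,\bar y)$ on $Q\times P_I$. Next choose a ball $B_0$ about $\bar y$, shrinking $Q$ if necessary. On $Q\times B_0$ we require, for every $I$, that $u\in P_I$, that (6) holds, and that all constraints outside $\bar L$ are positive.

Apply Lemma 4 to $h(x,u)=v_{I\setminus J}(x,\psi_I(x,u))$, and form the maps $z(x)=\psi_I(x,u_i(x))$. By (6), for each fixed $a$ we obtain an admissible family $\mathcal F_I(a)$ of $O(\varepsilon^{-\kappa_\alpha})$ maps, with graphs in $U$, such that the following holds.

> $(*)$ If $(x,y)\in Q\times B_0$ and $|v_l(x,y)|\le a\varepsilon$ for all $l\in I$, then some $z\in\mathcal F_I(a)$ satisfies $|z(x)-y|\lesssim\sqrt\varepsilon$ and $|v_I(x,z(x))|\lesssim\varepsilon$.

*Step 2: the remaining constraints.* Let $(x,y)\in\Gamma$ with $x\in Q$ and $y$ in the ball concentric with $B_0$ of half the radius. Start with $y^0=y$, $I_0=L_0(x,y)$ and $a_0=1$. Suppose that at stage $j$
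$$|y^j-y|\le a_j\sqrt\varepsilon,\qquad |v_l(x,y^j)|\le a_j\varepsilon\ \ (l\in I_j),\qquad v_l(x,y^j)\ge-a_j\varepsilon\ \ (l\in L).$$
Choose $z\in\mathcal F_{I_j}(a_j)$ by $(*)$. The segment from $y^j$ to $z(x)$ has length $O(\sqrt\varepsilon)$, and $v_{I_j}$ is $O(\varepsilon)$ at both ends. Since the data are $C^2$, $v_{I_j}$ is $O(\varepsilon)$ on the whole segment.

If $v_l(x,z(x))\ge-a_j\varepsilon$ for all $l\notin I_j$, we stop. Otherwise let $y^{j+1}$ be the first point of the segment at which some $v_l$ with $l\notin I_j$ equals $-a_j\varepsilon$. For small $\varepsilon$ the segment lies in $B_0$, so $l\in\bar L$. Put $I_{j+1}=I_j\cup\{l\}$. The conditions for stage $j+1$ hold with a constant $a_{j+1}$ depending only on $a_j$ and the data.

The process stops after at most $|L|$ enlargements. The final map $z$ satisfies
$$|z(x)-y|\lesssim\sqrt\varepsilon,\qquad |v_{I_0}(x,z(x))|\lesssim\varepsilon,\qquad w(x,z(x))\lesssim\varepsilon .$$
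Replacing $z(x)$ by $R(x,z(x))\in Y(x)$ moves it by $O(\varepsilon)$ and preserves these estimates.

*Step 3: the grid.* Take all maps $R(\cdot,z(\cdot))$ with $z\in\mathcal F_I(a_j)$, $I\subset\bar L$ and $j\le|L|$. Extend them to $K$ by Lemma 2b. Finitely many of the neighborhoods in Step 2 cover $\Gamma$. The union of their families is an admissible moving grid with $O(\varepsilon^{-\kappa_\alpha})$ maps and $\sigma\lesssim\varepsilon$.

Finally, extend each $y_i$ to $\mathbb R^n$ by composing with the projection onto $K$, and mollify at scale $\varepsilon^{1/\alpha}$. The result $\tilde y_i$ differs from $y_i$ by $O(\varepsilon)$ on $K$. By Lemma 2a, for a sufficiently large constant $b$,
$$\tilde y_i(x)+b\,\varepsilon\,\xi(x,\tilde y_i(x))\in Y(x).$$
These $C^\infty$-maps are admissible and still satisfy $\sigma\lesssim\varepsilon$. □

**Remark 2** For $\alpha=\frac12$ we obtain a nonlinear program with $N$ constraints of class $C^2$ and error $O(N^{-2/r})$, under MFCQ alone. By Remark 1 this order is optimal.

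For $n\ge r\ge2$, the right side of (2) equals $\max\{r/2,\alpha(r-1)\}$. By (4) and Remark 1, this is the exact worst-case exponent for every $\alpha\in[\frac12,1]$.

## 5 The exact rate for Lipschitz grids

We now show that failure of LICQ at a single point can determine the cost of all Lipschitz grids.

**Theorem 4** *Suppose that A$_{\rm MFCQ}$ holds. Let $(\bar x,\bar y)\in\Gamma$ with $\bar x\in\operatorname{int}K$, let $I\subset L_0(\bar x,\bar y)$, and put $\rho=\operatorname{rank}D_yv_I(\bar x,\bar y)$. Assume that*

1. *the full Jacobian $Dv_I(\bar x,\bar y)$ has rank $|I|$;*
2. *$(\bar x,\bar y)$ is a limit of points of $\Gamma$ at which the active set is $I$ and $D_yv_I$ has rank $|I|$.*

*Then for every $H>0$ there is a $c_H>0$ such that, for small $\varepsilon$,*
$$N_{1,H}(\varepsilon)\ge c_H\,\varepsilon^{-(r+|I|-2\rho)/2}.$$
*The bound also holds if each $y_i$ is defined, and $H$-Lipschitz, only on a subset of $K$.*

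**Proof.** Put $k=|I|$ and $q=k-\rho$. Choose a $q\times k$ matrix $W$ of rank $q$ with $WD_yv_I(\bar x,\bar y)=0$, and let $h=Wv_I$. By assumption 1, $D_xh(\bar x,\bar y)$ has rank $q$. Thus there are $b>0$ and a $q$-dimensional subspace $E\subset\mathbb R^n$ with
$$|D_xh(\bar x,\bar y)e|\ge4b|e|\qquad(e\in E).$$

Choose a convex open neighborhood $V$ of $(\bar x,\bar y)$ on which
$$\|D_xh-D_xh(\bar x,\bar y)\|\le b,\qquad\|D_yh\|\le b/H .$$
If $(x,y_i(x))$ and $(x',y_i(x'))$ lie in $V$ and $x-x'\in E$, integration along the segment joining them gives

$$|h(x,y_i(x))-h(x',y_i(x'))|\ge2b|x-x'| . \tag{7}$$

Choose $(x^0,y^0)\in V$ as in assumption 2, with $x^0\in\operatorname{int}K$. By the implicit function theorem, $v_I=0$ has a local solution $y=\psi(x,u)$, where $u\in\mathbb R^{r-k}$ is a subvector of $y$. Restrict $x$ and $u$ to small closed balls around $x^0$ and the $u$-part of $y^0$. The points $(x,\psi(x,u))$ then form a compact subset of $V\cap\Gamma$, and their active set is $I$.

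Suppose that the grid has error at most $\varepsilon$. By Lemma 3, each such pair $(x,u)$ has an index $i=i(x,u)$ with
$$|y_i(x)-\psi(x,u)|\le C\sqrt\varepsilon,\qquad|h(x,y_i(x))|\le C\varepsilon .$$
For small $\varepsilon$ we have $(x,y_i(x))\in V$.

Let $x$ range over a $2C\varepsilon/b$-separated subset of $x^0+E$ in its ball. Let $u$ range over a $3C\sqrt\varepsilon$-separated subset of its ball. These sets can be chosen with at least constant multiples of $\varepsilon^{-q}$ and $\varepsilon^{-(r-k)/2}$ points, the constants depending on $H$.

By (7), different $x$ have different indices. For the same $x$, different $u$ have different indices because $u$ is a subvector of $\psi$. Therefore
$$N\ge c_H\,\varepsilon^{-q-(r-k)/2},$$
which is the assertion. We used $y_i$ only at points where it is defined. □

**Theorem 5** *There is a residual set of maps $v\in C^\infty(\mathbb R^{n+r},\mathbb R^L)$, in the Whitney topology, such that the following holds whenever $v$ also satisfies A$_{\rm MFCQ}$.*

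**a.** *For every sufficiently large fixed $H$, $N_{1,H}(\varepsilon)$ has exact order $\varepsilon^{-\kappa}$, and*
$$2\kappa=r+\max\{|I|-2\operatorname{rank}D_yv_I(x,y)\mid(x,y)\in\Gamma,\ I\subset L_0(x,y),\ |I|\le r\}.$$

**b.** *We have $\kappa=r/2$ if and only if, at each point of $\Gamma$, every family of at most $r$ active gradients $D_yv_l$ splits into two linearly independent families.*

**c.** *If $n\le r$, then $\kappa=r/2$.*

**Proof.** For $I\subset I'\subset L$ and each possible rank $\rho$, the conditions
$$v_{I'}=0,\qquad\operatorname{rank}D_yv_I=\rho$$
define a submanifold of the space of 1-jets. Its codimension is $|I'|+(|I|-\rho)(r-\rho)$. We also consider its restrictions to the affine hulls of the faces of $K$.

By Thom's theorem [6, Chapter II, Theorem 4.9], the maps whose 1-jets are transversal to these finitely many submanifolds form a residual set. Such maps have three properties.

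- (i) Each $Dv_{I'}$ has full row rank where $v_{I'}=0$.
- (ii) For $|I|\le r$, the points with $\operatorname{rank}D_yv_I=|I|$ are dense in the manifold $\{v_I=0\}$.
- (iii) Each manifold $\{v_{I'}=0,\ \operatorname{rank}D_yv_I=\rho\}$ meets the faces of $K$, multiplied by $\mathbb R^r$, transversally.

a. By (i), $|I|-\rho\le n$ for every triple. We may shrink any $I$ to a subset with $\rho+m\le r$ elements and the same rank, without changing its contribution to (1). This gives the formula for $\kappa$.

Choose a maximizing triple with $|I|\le r$. By (iii), with $I'$ its full active set, we may assume that $x\in\operatorname{int}K$. By (i), points with active set exactly $I$ accumulate at it, and they form an open subset of $\{v_I=0\}$. By (ii), both assumptions of Theorem 4 hold. Theorems 3 and 4 now give matching bounds.

b. A finite family of vectors splits into two linearly independent families if and only if every subfamily has at most twice as many members as its rank [9]. Apply this to the formula in a.

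c. If $\kappa>r/2$, some triple satisfies $2\rho<|I|\le r$. By MFCQ, $\rho\ge1$. Transversality then requires
$$n+r\ge|I|+(|I|-\rho)(r-\rho)\ge2r+1+(\rho-1)(r-\rho).$$
Hence $n\ge r+1$. □

The next two examples show that (2) is sharp for $\alpha=1$ and that the threshold in Theorem 5c is sharp for $r\ge3$.

**Example 3** *(The worst case)* Let $n\ge1$ and $r\ge2$. In (3), take $p=\min\{n,r-1\}$ and $h_j=x_j-u_j^2$. At the origin, $I=\{0,\dots,p\}$ has $\rho=1$, and $Dv_I$ has full row rank. LICQ holds at the nearby points with $y_r=0$ and $x_j=u_j^2\ne0$ for $j\le p$. By Theorem 4 and (2), the exact exponent is
$$\tfrac12\big(r-1+\min\{n,r-1\}\big).$$
No problem satisfying A$_{\rm MFCQ}$ in these dimensions has a larger one.

**Example 4** *(Stability under perturbation)* Let $2\le p\le r-1$ and $n=p+(p-1)(r-1)$. Write $x=(t_1,\dots,t_p,X_2,\dots,X_p)$ with $X_j\in\mathbb R^{r-1}$. In (3), take
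$$h_1=t_1+\tfrac12|u|^2,\qquad h_j=t_j+X_j^Tu\quad(j\ge2).$$
Let $I=\{0,\dots,p\}$, and let $S$ be the $p\times(r-1)$ matrix with rows
$$D_uv_j-\frac{D_{y_r}v_j}{D_{y_r}v_0}\,D_uv_0,\qquad j=1,\dots,p .$$
Then $\operatorname{rank}D_yv_I=1+\operatorname{rank}S$. The map $\Theta=(v_I,S)$ vanishes at the origin and has an invertible Jacobian there.

A $C^2$-small perturbation of $v$ on $K\times C_0$ preserves A$_{\rm MFCQ}$, and it changes $\Theta$ slightly in $C^1$ near the origin. So the perturbed $\Theta$ still has a regular zero near the origin. At this zero $\rho=1$ and $Dv_I$ has full row rank. Since $\Theta$ is a local diffeomorphism, points with $v_I=0$ and $\operatorname{rank}S=p$ accumulate there.

Theorem 4 gives an exponent of at least $(r-1+p)/2$ for all these perturbations. Additional decision variables do not affect the argument. Thus, for $r\ge3$, there is a $C^2$-open set of problems with exponent above $r/2$ when $n\ge r+1$. When $n\ge(r-1)^2$, there is one with exponent exactly $r-1$.

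**Remark 3** *(Transformation into SIP)* Suppose that GSIP is transformed by finitely many substitutions $y=\Phi_j(x,z)\in Y(x)$, defined locally or globally in $x$ and Lipschitz in $x$ uniformly in $z$. The transformation in [15, Theorem 3b] is of this kind. Any choice of $N$ pairs $(j,z)$ yields $N$ grid functions with a common Lipschitz constant.

For the data of Theorem 5, the resulting error is therefore at least a constant multiple of $N^{-1/\kappa}$, whatever substitutions and pairs are chosen. For $r\ge3$ and $n\ge(r-1)^2$, this bound is of order $N^{-1/(r-1)}$ on an open set of problems. The grids of Theorem 3 with $\alpha=\frac12$ attain $N^{-2/r}$ on the same problems.

These lower bounds concern accuracy uniform in $x$. They do not bound the work of an adaptive method that needs accuracy only near a solution. For data satisfying neither Theorem 4 at a maximizing triple nor the genericity assumption, we have proved $\kappa$ only as an upper bound for the exponent.
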